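\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\veps}{\varepsilon}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}

\title{Multilevel Supervision Makes Multigrid Learnable:\\ Provable Training of CNNs for Parametric PDEs}
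\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Convolutional neural networks (CNNs) of polylogarithmic size can represent the solution map of the parametric diffusion equation on a mesh of width $h$. We prove that such networks can also be found by training. We consider a multilevel CNN in which all convolutions, restrictions and prolongations are trainable, and a loss that supervises every level of every layer. From any bounded initialization, stochastic gradient descent reaches the root mean square $H^1$ error $\veps$ after $O(\log^{11}(1/h)\,\veps^{-2})$ samples, with a number of weights polylogarithmic in $1/h$ and $1/\veps$. The result holds for every distribution of uniformly elliptic coefficients, whatever their smoothness or parameter dimension, and for a class of quasilinear equations.

If only the finest level is supervised, the same algorithm applied to the same randomly initialized network makes essentially no progress for $h^{-1/5}$ steps, even on the Poisson equation. Multilevel supervision thus shortens training exponentially in the number of levels, although its labels are computed from the fine grid data.
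\end{abstract}

\section{Introduction}

Neural networks are increasingly used as surrogates for partial differential equations (PDEs) whose data depend on many parameters, notably in uncertainty quantification. The standard test case is the parametric diffusion, or Darcy, equation
\begin{equation}\label{eq:darcy}
-\operatorname{div}\big(\kappa(\mathbf y,\cdot)\nabla u\big)=f\quad\text{in }D,\qquad u=0\quad\text{on }\partial D .
\end{equation}
One draws parameters $\mathbf y$, computes finite element (FE) solutions on a mesh of width $h$, and fits a network to the resulting pairs of coefficients and solutions.

\citet{HGE} showed that a CNN with $O(\log(1/h)\log(1/\veps))$ weights approximates the FE solution map to accuracy $\veps$, whatever the dimension of $\mathbf y$. Their proof writes the smoother and the grid transfers of a multigrid method into the kernels. Their motivation, however, was that training tends to stall far above the accuracy that such constructions promise \citep{AD}. As a remedy they proposed ML-Net, which is supervised separately on each level of a mesh hierarchy. They report that it trains more stably than UNetSeq, a network supervised on the finest level only, while their bounds on the number of weights do not distinguish the two.

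This leaves two questions. Does gradient training find a multigrid solver, at a cost that depends on $h$ as mildly as the size of the network does? And does multilevel supervision provably help? We answer both affirmatively for a concrete multilevel CNN. With $L=\log_2(1/h)$ levels, our results are as follows.

\begin{itemize}
\item \emph{Training with multilevel labels succeeds.} Stochastic gradient descent (SGD) trains a CNN with $O(L^5\log(L/\veps))$ weights to test error $\veps$ in $O(L^{11}\veps^{-2})$ steps of one sample each (Theorem~\ref{thm:sgd}). The equation, the smoother and the grid transfers are all learned. The initialization and the coefficient distribution are arbitrary, and the loss has no bad stationary points. If convex programs replace SGD and a small fraction of inputs may be missed, the number of samples is polylogarithmic in $1/\veps$ as well (Corollary~\ref{cor:exp}).
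\item \emph{Training with finest level labels stalls.} For the same network, the loss on the finest level has a plateau around a random initialization. Neither the same algorithm nor gradient descent with full backpropagation leaves it in time $h^{-1/5}$ (Theorem~\ref{thm:plateau}).
\end{itemize}

The positive result rests on a property of the labels. On one grid, the solution satisfies a local equation with condition number of order $h^{-2}$. We show that a suitable multilevel decomposition of the solution satisfies a system that is local in space \emph{and in the level}, and for which a simple iteration contracts at the rate $1-cL^{-4}$. One convolutional layer can therefore move \emph{every} state closer to the labels (Theorem~\ref{thm:contraction}). Since this holds whatever the earlier layers compute, each layer can be compared with one fixed choice of weights throughout training.

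\subsection{Related Work}

Expression rates for parametric PDEs were proved by \citet{SZ} and \citet{KPRS}, among many others. The multigrid construction has been extended to adaptive meshes \citep{SE} and to obstacle problems \citep{EHS}. Sample complexity bounds for nonlinear solution maps typically concern minimizers of an empirical loss and require holomorphy together with decay of the parameters \citep{ADM,BFN}. Polylogarithmic sample bounds are known for the linear map $f\mapsto u$ at a fixed coefficient \citep{BHT}. One can also identify the equation by regression \citep{Rudy} and pass it to a classical solver. Our question is whether training itself produces the solver.

Gradient training of neural operators has been analysed for wide networks in the kernel regime \citep{NM,SYZ}. For unrolled algorithms there are guarantees under overparametrization \citep{SLX} and for approximate message passing \citep{KSCE}. The survey of \citet{HO} notes the lack of results on the loss landscape of such networks. Multigrid components have been learned successfully in practice \citep{Hsieh,Green}. We know of no earlier proof that gradient training finds a network of polylogarithmic size for \eqref{eq:darcy}.

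Several ingredients are borrowed. Layers that act on a whole pyramid of grids were introduced by \citet{KMY}, and losses on intermediate layers by \citet{Lee}; see also \citet{BEO}. Our optimization argument adapts online gradient descent \citep{Zink} and online boosting \citep{BHKL}, in the spirit of the analyses of residual networks by \citet{HALS}, \citet{AZL} and \citet{Daniely}. The last of these assumes a hierarchy in which each label is a simple function of easier ones. Our labels determine each other only through a coupled system, and the work lies in showing that this system is well conditioned. It combines first-order least squares \citep{FOSLS} with the view of multilevel methods as iterations on an enlarged system \citep{Griebel}. For parities, \citet{WLS} proved an exponential benefit of intermediate supervision. \citet{Shamir} proved slow convergence of gradient descent for deep linear networks.

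\subsection{Outline}

Section~\ref{sec:setting} describes the equations, and Section~\ref{sec:primer} recalls two facts on multilevel decompositions. Section~\ref{sec:method} defines the network and its training. The results are stated in Section~\ref{sec:analysis} and their scope is discussed in Section~\ref{sec:conclusion}. The appendix contains the proofs.

\section{Problem setting}\label{sec:setting}

Let $D=(0,1)^2$, and write $(\cdot,\cdot)$ and $\norm{\cdot}$ for the inner product and norm of $L^2(D)$. We treat \eqref{eq:darcy} as a case of the quasilinear equation
\[
-\operatorname{div}F(\xi(x),\nabla u(x))=f(\xi(x))\quad\text{in }D,\qquad u=0\quad\text{on }\partial D,
\]
where the input field $\xi$ takes values in a Borel set $\Xi$ of a Euclidean space. The learner does not know $F$ or $f$. The network contains a fixed measurable pointwise nonlinearity $\psi\colon\Xi\times\RR^2\to\RR^m$, whose components we call features.

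\begin{assumption}\label{ass}
There are $\alpha,M>0$ with the following properties.
\begin{enumerate}[label=(\roman*)]
\item For all $\xi\in\Xi$, the map $\psi(\xi,\cdot)$ is $M$-Lipschitz and $|\psi(\xi,0)|\le M$.
\item There are $Q\in\RR^{2\times m}$ and $s\in\RR^m$ of norm at most $M$ such that $F(\xi,g)=Q\psi(\xi,g)$ and $f(\xi)=s\cdot\psi(\xi,g)$ for all $\xi,g$.
\item $(F(\xi,g)-F(\xi,g'))\cdot(g-g')\ge\alpha|g-g'|^2$ for all $\xi,g,g'$.
\end{enumerate}
\end{assumption}

For the Darcy problem we take
\begin{equation}\label{eq:features}
\xi=(\kappa,f)\in[\alpha,1]\times[-1,1],\qquad \psi(\xi,g)=(1,\xi)\otimes(1,g)\in\RR^9,
\end{equation}
and $M=2$. Thus $\psi$ forms pointwise products, which is the operation that the activation function approximates in the construction of \citet{HGE}. Other choices of $\psi$, such as a ReLU layer, give nonlinear equations. Throughout, $c,C>0$ denote constants that depend only on $\alpha$, $M$ and $m$.

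\subsection{Discretization}

For $\ell\ge0$, divide $D$ into squares of side $h_\ell=2^{-\ell}$ and cut all squares along parallel diagonals. Call this triangulation $\mathcal T_\ell$. Let $V_\ell\subset H^1_0(D)$ be its P1 FE space, with hat functions $\varphi^\ell_i$ at the interior nodes. In particular $V_0=\{0\}$. We fix $L\ge2$ and put $h=h_L$.

An \emph{input} is a field $\xi\colon D\to\Xi$ that is constant on each triangle of $\mathcal T_L$. For $\kappa$ this is no restriction, since the stiffness matrix depends only on its means over the triangles. For $q\in L^2(D;\RR^m)$ and $w\in H^1_0(D)$, set
\[
b(q,w)=(Qq,\nabla w)-(s\cdot q,w).
\]

\begin{problem}[Discretized equation]\label{prob}
Given an input $\xi$, find $v=v(\xi)\in V_L$ with $b(\psi(\xi,\nabla v),w)=0$ for all $w\in V_L$.
\end{problem}

By strong monotonicity there is a unique solution, and testing with $v$ gives $\norm{\nabla v}\le C$. Inputs are drawn from an \emph{arbitrary} probability distribution $\pi$. The parametrization $\mathbf y\mapsto\xi$ and its dimension therefore play no role. For example, $\kappa$ may take independent values on all triangles.

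\section{A primer on multilevel decompositions}\label{sec:primer}

For $w\in V_\ell$, let $|w|_\ell$ be the Euclidean norm of its nodal values. It is equivalent to $h_\ell^{-1}\norm w$, and $\norm{\nabla w}\le C|w|_\ell$. Let $I_\ell$ be nodal interpolation onto $V_\ell$, and let $\hat V_\ell$ consist of the functions in $V_\ell$ that vanish at the nodes of $\mathcal T_{\ell-1}$. Every $w\in V_L$ is uniquely a sum of \emph{corrections} $c_\ell\in\hat V_\ell$, $1\le\ell\le L$, namely $c_\ell=I_\ell w-I_{\ell-1}w$.

\begin{lemma}\label{lem:split}
Let $w\in V_L$ have the corrections $c_1,\dots,c_L$.
\begin{enumerate}[label=(\roman*)]
\item We have $\norm{\nabla w}^2\le C\sum_\ell|c_\ell|_\ell^2$ and $\sum_\ell\big(|c_\ell|_\ell^2+\norm{\nabla I_\ell w}^2\big)\le CL^2\norm{\nabla w}^2$.
\item There are $w_\ell\in V_\ell$ with $w=\sum_{\ell=1}^Lw_\ell$ and $\sum_\ell|w_\ell|_\ell^2\le C\norm{\nabla w}^2$.
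\end{enumerate}
\end{lemma}

Part (i) combines the norm equivalence of \citet{Ys} with his interpolation bound $\norm{\nabla I_\ell w}^2\le C(L-\ell+1)\norm{\nabla w}^2$. Part (ii) is the splitting behind the preconditioner of \citet{BPX}. To obtain it, let $w_\ell$ be the difference of the Ritz projections of $w$ onto $V_\ell$ and $V_{\ell-1}$. These differences are orthogonal in $H^1_0(D)$, and duality on the convex domain $D$ gives $\norm{w_\ell}\le Ch_\ell\norm{\nabla w_\ell}$.

We write $\Pi_\ell$ for the $L^2$ projection onto the functions that are affine on each triangle of $\mathcal T_\ell$, with no continuity required.

\section{Methodology of multilevel training}\label{sec:method}

A \emph{state} of the network is a pyramid $z=(z_\ell)_{\ell=1}^L$ with $z_\ell=(c_\ell,g_\ell,q_\ell)$. Here $c_\ell\in\hat V_\ell$, the field $g_\ell\colon D\to\RR^2$ is piecewise constant on $\mathcal T_\ell$, and $q_\ell\colon D\to\RR^m$ is piecewise affine on $\mathcal T_\ell$. The states form a Euclidean space $Z$ with
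\[
\norm z^2=\sum_{\ell=1}^L\big(|c_\ell|_\ell^2+\norm{g_\ell}^2+\norm{q_\ell}^2\big).
\]

We store $z_\ell$ as an image whose pixels are the dyadic squares of side $2h_\ell$. A pixel holds the values of $c_\ell$ at its centre and at the midpoints of its left and lower sides. Values on $\partial D$ are kept at zero. It also holds the coordinates of $g_\ell$ and $q_\ell$ in $L^2$-orthonormal bases on its eight triangles, chosen alike in all pixels. The image has $19+24m$ channels, and $\norm z$ is the Euclidean norm of all entries. The field $\psi(\xi,g_L)$ is stored in the same way on level $L$.

A layer with weights $\vartheta\in\RR^P$ adds to the state the pyramid $\Phi(z)\vartheta$ given by
\begin{equation}\label{eq:layer}
(\Phi(z)\vartheta)_\ell=W_\ell\ast z_\ell+W_\ell^{\downarrow}\ast^{\mathrm s}z_{\ell+1}+W_\ell^{\uparrow}\ast^{\mathrm{ts}}z_{\ell-1}+\mathbf 1_{\ell=L}\,W^{\psi}\ast\psi(\xi,g_L).
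\end{equation}
Terms with nonexistent levels are omitted, and the dependence of $\Phi$ on $\xi$ is suppressed. The kernel $W_\ell$ has size $3\times3$, and $W^\psi$ has size $1\times1$. The symbols $\ast^{\mathrm s}$ and $\ast^{\mathrm{ts}}$ denote strided and transposed convolutions with stride two and $4\times4$ kernels. They link a pixel with its four children and the twelve pixels around them. All convolutions use zero padding. To let the network learn the boundary condition, $W_\ell$ has separate values for output pixels along each side and in each corner of $D$, as in \citet{Inn}.

The vector $\vartheta$ collects all kernel entries, so $P\le CL$. The map $\vartheta\mapsto\Phi(z)\vartheta$ is linear. Since each pixel has boundedly many links,
\begin{equation}\label{eq:lip}
\norm{\Phi(z)\vartheta}\le C|\vartheta|_\infty(1+\norm z),\qquad
\norm{\Phi(z)\vartheta-\Phi(z')\vartheta}\le C|\vartheta|_\infty\norm{z-z'} .
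\end{equation}

The network has $K$ layers with weights $\theta=(\theta_1,\dots,\theta_K)$, all of which are trained. It computes
\begin{equation}\label{eq:net}
z^0=\tilde z^0=0,\qquad \tilde z^k=z^{k-1}+\Phi(z^{k-1})\theta_k,\qquad z^k=\cN(\tilde z^k).
\end{equation}
The normalization $\cN$ is the projection onto the ball $\norm z\le R$, with $R$ fixed below. The method consists of three steps.

\paragraph{Step 1: Computing the labels.}
From a pair $(\xi,v)$, form the pyramid $z^*=z^*(\xi)$ with
\begin{equation}\label{eq:labels}
z^*_\ell=\big(I_\ell v-I_{\ell-1}v,\ \nabla I_\ell v,\ \Pi_\ell\psi(\xi,\nabla v)\big).
\end{equation}
The first component is the correction used in the experiments of \citet{HGE}. The third pools the features of the solution. No knowledge of $Q$ or $s$ is needed. By Lemma~\ref{lem:split}(i), we can fix $R=CL\ge L$ such that $\norm{z^*}\le R$ for every input.

\paragraph{Step 2: Training.}
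Every layer is compared with the same labels through $\cL_k=\frac12\norm{\tilde z^k-z^*}^2$. Start from $\theta^0\in[-1,1]^{KP}$. In step $t=1,\dots,T$, draw a new input from $\pi$ and update all layers simultaneously:
\begin{equation}\label{eq:sgd}
\theta_k^{t}=\clip\big(\theta_k^{t-1}-\eta\,d_k\big),\qquad d_k=\sum_{j=k}^K\beta^{j-k}\,\nabla_{\theta_k}\cL_j(\theta^{t-1}).
\end{equation}
Here $\clip$ truncates each weight to $[-1,1]$. For $\beta>0$, this is projected SGD on the single loss $\sum_k\beta^k\cL_k$, with the learning rate of each layer divided by that layer's weight in the loss. For $\beta=0$, each layer follows only its own loss. Gradients are computed by backpropagation. Where $\psi$ or $\cN$ is not differentiable, any measurable choice of Jacobian that respects the Lipschitz bound may be used. A step costs $O(Kh^{-2})$ operations.

\paragraph{Step 3: Inference.}
Choose $\hat\theta$ uniformly among $\theta^0,\dots,\theta^{T-1}$. As for ML-Net, the prediction $u_\theta(\xi)\in V_L$ is the sum of the corrections $c_\ell$ in the output $\tilde z^K$. Its mean square error is
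\[
\cE(\theta)=\int\norm{\nabla(u_\theta(\xi)-v(\xi))}^2\,\mathrm d\pi(\xi).
\]

\begin{remark}[Supervision on the finest level]\label{rmk:fine}
Let $y^k$ be the component $g_L$ of $\tilde z^k$, which is the network's prediction of $\nabla v$ on the finest grid. The counterpart of the $H^1$ loss of UNetSeq is
\[
\cF_k=\tfrac12\norm{y^k-\nabla v}^2 .
\]
It is one of the summands of $\cL_k$.
\end{remark}

\section{Theoretical analysis}\label{sec:analysis}

Assumption~\ref{ass} is in force throughout, and all proofs are in Appendix~\ref{app}. The first result says that one layer can improve any state.

\begin{theorem}\label{thm:contraction}
There is a constant $c_0\in(0,1/4]$ such that the following holds with $\mu=c_0L^{-4}$. There is $\vartheta^*\in[-1,1]^P$ such that, for every input $\xi$ and every $z\in Z$,
\[
\norm{z+\Phi(z)\vartheta^*-z^*(\xi)}^2\le(1-\mu)\norm{z-z^*(\xi)}^2 .
\]
\end{theorem}

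The algorithm is never given $\vartheta^*$. Our main theorem shows that it achieves a comparable contraction nonetheless.

\begin{theorem}\label{thm:sgd}
There are constants $c_1\in(0,1/2]$ and $C$ with the following property. Let $0\le\beta\le c_1L^{-2}$ and $\eta=c_1L^{-6}$, and let $\pi$, $K$ and $T$ be arbitrary.
\begin{enumerate}[label=(\roman*)]
\item For every initialization $\theta^0\in[-1,1]^{KP}$,
\[
\EE\,\cE(\hat\theta)\le C\Big(\frac{L^{11}}{T}+L^2e^{-\mu K/2}\Big).
\]
The same bound holds for the expected value of $\cF_K(\hat\theta)$ on a new input.
\item Let $\theta\in[-1,1]^{KP}$ be stationary, meaning that the directions $d_k$ at $\theta$ satisfy $\EE_\xi\inner{d_k}{\vartheta-\theta_k}\ge0$ for all $k$ and all $\vartheta\in[-1,1]^P$. Then $\cE(\theta)\le CL^2e^{-\mu K/2}$.
\end{enumerate}
In particular, for $\veps\in(0,1)$, a network of depth $O(L^4\log(L/\veps))$ with $O(L^5\log(L/\veps))$ weights is trained to $\EE\,\cE(\hat\theta)\le\veps^2$ in $O(L^{11}\veps^{-2})$ steps.
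\end{theorem}

\begin{remark}[The rate $1/T$ is optimal]
Take \eqref{eq:features} with $\alpha=1/2$ and $f\equiv1$, and consider the two laws $F=\kappa g$ and $F=g$. Let $\kappa\equiv1/2$ with probability $1/(2T)$, and $\kappa\equiv1$ otherwise. With probability at least $1/2$, all $T$ samples have $\kappa\equiv1$ and are the same under both laws. For $\kappa\equiv1/2$, the two solutions differ by the FE solution of $-\Delta u=1$. Its gradient has norm at least $1/8$, the value attained in $V_1$. Hence every learner has expected error $\cE\ge c/T$ for one of the laws.
\end{remark}

This obstruction comes from rare inputs. If they may be missed, the error decreases exponentially in the number of samples. Given independent inputs $\xi^1,\dots,\xi^N$ from $\pi$, define $\theta_1,\theta_2,\dots$ successively, taking for $\theta_k$ the vector of least Euclidean norm with
\begin{equation}\label{eq:program}
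\norm{\tilde z^k(\xi^i)-z^*(\xi^i)}^2\le(1-\mu)^kR^2\qquad\text{for }i=1,\dots,N .
\end{equation}
This is a convex program in $P\le CL$ variables.

\begin{corollary}\label{cor:exp}
The programs \eqref{eq:program} are feasible. For $\veps\in(0,1)$ and a suitable $K=O(L^4\log(L/\veps))$, the resulting network satisfies
\[
\mathbb P\big(\norm{\nabla(u_\theta(\xi)-v(\xi))}>\veps\big)\le\frac{CL^5\log(L/\veps)}{N+1},
\]
where the probability is over the training inputs and a new input $\xi\sim\pi$.
\end{corollary}

We now keep only the labels of Remark~\ref{rmk:fine}. We call $\theta^0$ a \emph{centred initialization} if its entries are independent, have mean zero and are bounded by $K^{-1/2}$, and if the kernels that write into the output channels $g_L$ are zero. Scaling residual branches with the depth and starting the output layer at zero are common practice \citep[see][]{Fixup}. Theorem~\ref{thm:sgd} applies to every such initialization.

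\begin{theorem}\label{thm:plateau}
Consider the Darcy problem \eqref{eq:features} with the single input $\kappa\equiv f\equiv1$, so that $\norm{\nabla v}\ge1/8$. Let $L$ be sufficiently large, let $K\le h^{-1/200}$, and let $\theta^0$ be a centred initialization. With probability at least $1-CL^{-2}$, the following statements hold for the Euclidean ball $B=\{\theta:|\theta-\theta^0|\le h^{1/100}\}$.
\begin{enumerate}[label=(\roman*)]
\item For all $\theta\in B$ and $k\le K$, we have $\norm{y^k-\nabla v}^2\ge\norm{\nabla v}^2-h^{9/10}$.
\item Let $\cF$ be any convex combination of $\cF_1,\dots,\cF_K$. Run gradient descent on $\cF$ from $\theta^0$, with or without clipping, and with step sizes $\eta_t\ge0$ for which the loss never exceeds its initial value. The iterates stay in $B$ as long as $\sum_t\eta_t\le h^{-2/5}$.
\item Suppose that $K\le L^{9/2}$. Run \eqref{eq:sgd} with $\cF_j$ in place of $\cL_j$, and with $\beta,\eta$ as in Theorem~\ref{thm:sgd}. Then $\theta^t\in B$ for all $t\le h^{-1/5}$.
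\end{enumerate}
\end{theorem}

\begin{remark}[The separation]
Fix a small accuracy $\veps$ and take the depth from Theorem~\ref{thm:sgd}, which is at most $L^{9/2}$ for large $L$. Use the same network, initialization, data and update rule for both losses, and measure success by $\cF_K$. Training on $\cL_k$ succeeds in $O(L^{11})$ steps. Training on $\cF_k$ itself is still essentially no better than the zero predictor after $2^{L/5}$ steps.

The reason is that the fine levels alone produce periodic patterns, which are almost orthogonal to $\nabla v$. A useful signal must pass through many untrained grid transfers and is damped by each of them. Multilevel labels give every transfer a gradient of its own.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

CNNs of polylogarithmic size for parametric diffusion problems can be found by SGD, without assumptions on the distribution of the coefficient beyond uniform ellipticity. For the network studied here, supervising all levels reduces the training time from a power of $1/h$ to a power of $\log(1/h)$.

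The results have limits. Our network is not literally ML-Net: it is supervised at every layer, its labels include gradients and pooled features, and the law of the equation must be a linear combination of the features. The discount $\beta$ is small, so the algorithm is close to simultaneous layerwise training. Theorem~\ref{thm:plateau} is asymptotic in $L$. It does not cover fixed interpolating grid transfers or optimizers that amplify very small gradients. The powers of $L$ have not been optimized, and Lemma~\ref{lem:split}(i) is specific to two dimensions. Whether the corrections alone suffice as labels remains open.

\appendix
\section{Proofs for the results of Section~\ref{sec:analysis}}\label{app}

\subsection{Notation}

We write $\inner\cdot\cdot$ for the inner product of $Z$ and of weight vectors. A star on an operator denotes its adjoint, and $\norm\cdot$ applied to an operator is the operator norm. For $w\in V_\ell$, the field $Q^\top\nabla w-sw$ is piecewise affine on $\mathcal T_\ell$. Hence
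\begin{equation}\label{eq:b}
b(q,w)=b(\Pi_\ell q,w)\quad\text{and}\quad|b(q,w)|\le C\norm q\,|w|_\ell\qquad\text{for }w\in V_\ell .
\end{equation}

\subsection{A local system for the labels}

Define a linear map $\cA$ on $Z$ by listing the components of $\cA z$:
\begin{enumerate}[label=(\alph*)]
\item $g_\ell-g_{\ell-1}-\nabla c_\ell$ for $1\le\ell\le L$, where $g_0=0$;
\item $q_{\ell-1}-\Pi_{\ell-1}q_\ell$ for $2\le\ell\le L$;
\item $\big(b(q_\ell,\varphi_i^\ell)\big)_i$ for $1\le\ell\le L$;
\item $s\cdot q_L$.
\end{enumerate}
We use the Euclidean norm in (c) and the $L^2$ norm otherwise, and add the squares. Each level enters boundedly many components, so \eqref{eq:b} gives $\norm\cA\le C$. At $z^*$, the components (a) and (b) vanish by \eqref{eq:labels}, and (c) vanishes by \eqref{eq:b} and Problem~\ref{prob}. Component (d) equals $f(\xi)$.

The labels also satisfy $q_L=\psi(\xi,g_L)$. Let $\Delta(z)=\psi(\xi,g_L)-q_L$ be the defect in this relation, and put $\sigma=\alpha/M^2$. Define $\cB(z)\in Z$ as follows: its $g_L$ component is the mean of $Q\Delta(z)$ on each triangle, its $q_L$ component is $-\sigma\Delta(z)$, and all other components are zero.

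\begin{lemma}\label{lem:coercive}
Let $z\in Z$, and let $(c_\ell,g_\ell,q_\ell)$ now denote the components of the error $e=z-z^*$. Put $\rho=\norm{\cA e}$ and $a^2=\norm{g_L}^2+\norm{q_L}^2$. Then
\[
\norm e^2\le C(L^2a^2+L^3\rho^2),\qquad \norm{\cB(z)}\le Ca,\qquad \inner{\cB(z)}e\ge ca^2-CL^2\rho^2 .
\]
\end{lemma}

\begin{proof}
Let $w=\sum_\ell c_\ell$, so that $I_\ell w=\sum_{j\le\ell}c_j$. We have the telescoping sums
\[
g_\ell-\nabla I_\ell w=\sum_{j\le\ell}(g_j-g_{j-1}-\nabla c_j),\qquad
q_\ell-\Pi_\ell q_L=\sum_{j>\ell}\Pi_\ell(q_{j-1}-\Pi_{j-1}q_j).
\]
By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:tele}
\norm{g_\ell-\nabla I_\ell w}\le\sqrt L\rho,\qquad\norm{q_\ell-\Pi_\ell q_L}\le\sqrt L\rho,\qquad\norm{\nabla w}\le a+\sqrt L\rho .
\end{equation}
Lemma~\ref{lem:split}(i) now gives $\norm e^2\le C(L^2\norm{\nabla w}^2+L\norm{q_L}^2+L^2\rho^2)$, and the first claim follows.

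Next we show that the errors in the flux and in the gradient are almost orthogonal. Split $w=\sum_\ell w_\ell$ as in Lemma~\ref{lem:split}(ii). Component (c) gives $|b(q_\ell,w_\ell)|\le\rho|w_\ell|_\ell$. With \eqref{eq:b} and \eqref{eq:tele},
\[
|b(q_L,w)|\le\sum_\ell\big(|b(q_\ell,w_\ell)|+|b(\Pi_\ell q_L-q_\ell,w_\ell)|\big)
\le C\sqrt L\rho\sum_\ell|w_\ell|_\ell\le CL\rho\norm{\nabla w}.
\]
Moreover,
\[
(Qq_L,g_L)=(Qq_L,g_L-\nabla w)+b(q_L,w)+(s\cdot q_L,w).
\]
Since $\norm{s\cdot q_L}\le\rho$ by (d), the Poincar\'e inequality and \eqref{eq:tele} yield
\begin{equation}\label{eq:orth}
|(Qq_L,g_L)|\le CL\rho\,(a+\sqrt L\rho).
\end{equation}

Finally, let $\chi=\psi(\xi,\nabla v+g_L)-\psi(\xi,\nabla v)$. Then $\Delta(z)=\chi-q_L$, and Assumption~\ref{ass} gives $\norm\chi\le M\norm{g_L}$ and $(Q\chi,g_L)\ge\alpha\norm{g_L}^2$. This proves the second claim. It also gives
\begin{align*}
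\inner{\cB(z)}e&=(Q\chi,g_L)-(Qq_L,g_L)+\sigma\norm{q_L}^2-\sigma(\chi,q_L)\\
&\ge\frac\alpha2\norm{g_L}^2+\frac\sigma2\norm{q_L}^2-|(Qq_L,g_L)| .
\end{align*}
The third claim follows from \eqref{eq:orth} and Young's inequality.
\end{proof}

\begin{lemma}\label{lem:repr}
For $\gamma\in(0,1]$, let $\cG(z)=\cA^*\cA(z-z^*)+\gamma\cB(z)$. There is $\vartheta\in\RR^P$ with $|\vartheta|_\infty\le C$ such that $\cG(z)=\Phi(z)\vartheta$ for all inputs and all $z$.
\end{lemma}

\begin{proof}
The only nonzero component of $\cA^*\cA z^*$ is its $q_L$ component, which equals $sf(\xi)=ss^\top\psi(\xi,g_L)$ for any $g_L$. This term and $\cB(z)$ are therefore $1\times1$ convolutions of $z_L$ and $\psi(\xi,g_L)$, with bounded kernels that do not depend on the input.

It remains to represent $\cA^*\cA$. Its matrix entries are $\inner{\cA x}{\cA x'}$, where $x,x'$ are coordinate vectors of $Z$. They are bounded by $\norm\cA^2$, and they vanish if the levels of $x$ and $x'$ differ by more than one.

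The contributions of (a), (b) and (d) are $L^2$ inner products of functions of two kinds. A function of the first kind is supported in the pixel of its coordinate. For (b) this uses that every triangle of $\mathcal T_{\ell-1}$ lies in one pixel of level $\ell$. A function of the second kind is the gradient of a hat function at an interior node, and its support may extend into the left or lower neighbouring pixel. Such a function on level $\ell$ is paired only with levels $\ell$ and $\ell-1$. These contributions therefore link only pixels that are linked in \eqref{eq:layer}. They do not change when both coordinates are shifted by a pixel of the coarser level, so they define plain, strided and transposed convolutions.

The contribution of (c) is $\sum_ib(x,\varphi_i^\ell)\,b(x',\varphi_i^\ell)$ for two coordinates of the same field $q_\ell$. The sum runs over the interior nodes shared by their two triangles. It vanishes unless the pixels coincide or touch. Otherwise it depends only on the two channels, the relative position of the pixels, and the sides of $D$ that the output pixel touches. This is the form allowed for $W_\ell$.
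\end{proof}

\subsection{One gradient step}

The next lemma does not depend on the choice of labels and will be used for both losses. Here $\mu$ is the number from Theorem~\ref{thm:contraction}, whose proof uses only the two preceding lemmas. For vectors $e^1,\dots,e^K\in Z$, put $e^j=0$ for $j>K$ and
\[
d_k[e]=\sum_{j=k}^K\beta^{j-k}\Big(\frac{\partial\tilde z^j}{\partial\theta_k}\Big)^{*}e^j,\qquad
S_k[e]=\sum_{j\ge0}2^{-j}\norm{e^{k+j}}^2 .
\]

\begin{lemma}\label{lem:step}
If $c_1$ in Theorem~\ref{thm:sgd} is small enough, then for all $\theta\in[-1,1]^{KP}$ and $\vartheta\in\RR^P$,
\begin{gather*}
2\eta\,|d_k[e]|^2\le\frac\mu{16}S_k[e],\\
-2\inner{d_k[e]}\vartheta\le\norm{e^k-\Phi(z^{k-1})\vartheta}^2-\norm{e^k}^2+\frac\mu{16}S_k[e].
\end{gather*}
\end{lemma}

\begin{proof}
By \eqref{eq:lip}, the Jacobian of $\tilde z^{j+1}$ with respect to $\tilde z^j$ has norm at most $C$. The chain rule gives
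\[
d_k[e]=\Phi(z^{k-1})^*(e^k+r),\qquad\norm r\le\sum_{j\ge1}(C\beta)^j\norm{e^{k+j}} .
\]
For $C\beta\le1/2$, the Cauchy--Schwarz inequality yields $\norm r^2\le C\beta^2S_k[e]$. Since $\norm{z^{k-1}}\le R$, the bound \eqref{eq:lip} also gives $|d_k[e]|^2\le CL^2S_k[e]$. With $x=\Phi(z^{k-1})\vartheta$,
\[
-2\inner{e^k+r}x=\norm{e^k-x}^2-\norm{e^k}^2+\norm r^2-\norm{x+r}^2 .
\]
Both claims follow, because $\beta^2$ and $\eta L^2$ are at most $c_1L^{-4}$.
\end{proof}

\subsection{The network near a centred initialization}

We need a moment bound for random products. Sharper bounds of this kind are due to \citet{HNTW}.

\begin{lemma}\label{lem:product}
Let $X_1,\dots,X_k$ be independent random $n\times n$ matrices with mean zero and $\norm{X_j}\le x$. For every even integer $\nu\ge2$,
\[
\EE\norm{(I+X_k)\cdots(I+X_1)}^\nu\le n\,e^{k\nu^2x^2}.
\]
\end{lemma}

\begin{proof}
Let $\norm U_\nu^\nu=\operatorname{tr}(U^*U)^{\nu/2}$. For a fixed matrix $U$, expand $\norm{U+X_jU}_\nu^\nu$ into $2^\nu$ traces. Those with exactly one factor $X_j$ have mean zero. Those with $i$ such factors are at most $x^i\norm U_\nu^\nu$ in absolute value, by H\"older's inequality. Hence
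\[
\EE\norm{U+X_jU}_\nu^\nu\le\big((1+x)^\nu-\nu x\big)\norm U_\nu^\nu\le e^{\nu^2x^2}\norm U_\nu^\nu,
\]
where we used $e^t-t\le e^{t^2}$. Iterate, starting from $\norm I_\nu^\nu=n$.
\end{proof}

\begin{lemma}\label{lem:flat}
In the setting of Theorem~\ref{thm:plateau}, put $\delta=1/200$, so that $K\le h^{-\delta}$ and $B$ has radius $h^{2\delta}$. Let $B'$ be the concentric ball of half the radius, and put $\zeta=h^{1/2-4\delta}$. With probability at least $1-CL^{-2}$, the following holds for all $i,k\le K$.
\begin{enumerate}[label=(\roman*)]
\item On $B$, we have $\norm{\tilde z^k}<R$ and $|(y^k,\nabla v)|\le Ch^{1/2-\delta}\norm{y^k}+Ch$.
\item On $B'$, we have $\norm{\partial y^k/\partial\theta_i}\le h^{-3\delta}$ and $|\nabla_{\theta_i}(y^k,\nabla v)|\le\zeta$.
\end{enumerate}
\end{lemma}

\begin{proof}
The features \eqref{eq:features} are affine in $g$ and the input is constant. Thus $\Phi(z)\theta_k=X_kz+x_k$, where $X_k$ and $x_k$ depend linearly on $\theta_k$ and have norm at most $C|\theta_k|_\infty$. The operator $X_k$ links only equal or adjacent levels, and $x_k$ lives on level $L$. We study the network without normalization,
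\[
z^k=(I+X_k)z^{k-1}+x_k,\qquad z^0=0,
\]
and show that it coincides with \eqref{eq:net} on $B$. On this ball,
\begin{equation}\label{eq:pert}
\sum_k|\theta_k-\theta_k^0|_\infty\le\sqrt K\,h^{2\delta}\le h^{3\delta/2}.
\end{equation}

\emph{Propagators.}
Let $n=\lceil\delta L\rceil$, and let $J$ be the projection onto the levels $\ell>L-n$. Let $\Lambda$ multiply level $\ell$ by $2^{2(L-\ell)/\delta}$. Then
\[
\norm{(I-J)\Lambda^{-1}}\le h^2,\qquad\norm{\Lambda X_k\Lambda^{-1}}\le C|\theta_k|_\infty .
\]
Let $(Y_k)_k$ be any of the three sequences $(X_k)_k$, $(X_kJ)_k$ and $(\Lambda X_k\Lambda^{-1})_k$. For $0\le i\le k\le K$, put $U_{k,i}=(I+Y_k)\cdots(I+Y_{i+1})$. A superscript $0$ on $U$ or $Y$ refers to $\theta^0$.

Apply Lemma~\ref{lem:product} with $x=CK^{-1/2}$, $\nu=4/\delta$ and $\dim Z\le Ch^{-2}$. Markov's inequality gives $\mathbb P(\norm{U^0_{k,i}}>h^{-\delta})\le Ch^2$. Outside an event of probability $Ch$, all these norms are therefore at most $h^{-\delta}$, for all three sequences. For $\theta\in B$, we have
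\[
U_{k,i}=U^0_{k,i}+\sum_{j=i+1}^kU^0_{k,j}(Y_j-Y_j^0)U_{j-1,i}.
\]
By \eqref{eq:pert}, $\max\norm{U_{k,i}}\le h^{-\delta}+Ch^{\delta/2}\max\norm{U_{k,i}}$. For large $L$ it follows that
\begin{equation}\label{eq:prop}
\norm{U_{k,i}}\le2h^{-\delta}\qquad\text{on }B .
\end{equation}

\emph{The normalization is inactive.}
At $\theta^0$, the states form a martingale in $k$, and
\[
1+\EE\norm{z^k}^2\le(1+C/K)\big(1+\EE\norm{z^{k-1}}^2\big).
\]
Hence $\EE\norm{z^K}^2\le C$. By Doob's inequality, $\max_k\norm{z^k(\theta^0)}\le R/2$ outside an event of probability $CL^{-2}$. From now on we exclude both exceptional events. With the propagators of the first sequence,
\[
z^k(\theta)-z^k(\theta^0)=\sum_{i=1}^kU_{k,i}\,\Phi\big(z^{i-1}(\theta^0)\big)(\theta_i-\theta_i^0).
\]
By \eqref{eq:lip}, \eqref{eq:pert} and \eqref{eq:prop}, this has norm at most $CRh^{\delta/2}<R/2$. So $\norm{z^k}<R$ on $B$, and $\cN$ never changes a state.

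\emph{The coarse levels are negligible.}
Since $\Lambda x_i=x_i$, the bound \eqref{eq:prop} for the third sequence gives $\norm{\Lambda z^k}\le CKh^{-\delta}$. Thus $\norm{(I-J)z^k}\le Ch^{2-2\delta}$. Define a network that never reads the coarse levels,
\[
\bar z^k=(I+X_kJ)\bar z^{k-1}+x_k,\qquad\bar z^0=0 .
\]
With the propagators of the second sequence,
\begin{equation}\label{eq:trunc}
\norm{z^k-\bar z^k}=\Big\lVert\sum_{i=1}^kU_{k,i}X_i(I-J)z^{i-1}\Big\rVert\le Ch^{2-4\delta}\le h .
\end{equation}

\emph{The fine levels are periodic.}
The state $J\bar z^k$ is computed on the levels $\ell>L-n$ alone. Their largest pixels have side $H=2^nh\le2h^{1-\delta}$, and one layer moves information by at most $CH$. Outside a boundary strip $\Sigma$ of width $CKH$, the state therefore agrees with that of the same network on the whole plane, run with the interior kernels and the constant input. That state is $H$-periodic in both directions.

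So the $g_L$ component $\bar y$ of $\bar z^k$ agrees on $D\setminus\Sigma$ with an $H$-periodic field $y_{\mathrm{per}}$. For large $L$, at least half of the period cells in $D$ lie outside $\Sigma$. Hence $\norm{y_{\mathrm{per}}}\le2\norm{\bar y}$.

Let $u\in H^2(D)\cap H^1_0(D)$ solve $-\Delta u=1$. Then $\norm{\nabla(u-v)}\le Ch$. Since $\nabla u$ has mean zero, we may subtract from $y_{\mathrm{per}}$ its mean in $(y_{\mathrm{per}},\nabla u)$. The resulting field has mean zero on every period cell, so the Poincar\'e inequality on the cells gives
\[
|(y_{\mathrm{per}},\nabla u)|\le CH\norm{y_{\mathrm{per}}}.
\]
The trace inequality on lines parallel to $\partial D$ gives $\norm{\nabla u}_{L^2(\Sigma)}^2\le CKH$. Altogether,
\[
|(\bar y,\nabla v)|\le|(y_{\mathrm{per}},\nabla u)|+\norm{\bar y-y_{\mathrm{per}}}\,\norm{\nabla u}_{L^2(\Sigma)}+Ch\norm{\bar y}\le C\sqrt{KH}\,\norm{\bar y}.
\]
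As $KH\le2h^{1-2\delta}$, this and \eqref{eq:trunc} prove (i).

\emph{Derivatives.}
On $B$, the field $y^k$ is affine in each $\theta_i$ separately. By (i), we have $\norm{y^k}\le R$ and $|(y^k,\nabla v)|\le CRh^{1/2-\delta}$ there. An affine map that is bounded by $A$ on a ball of radius $h^{2\delta}/2$ has a derivative of norm at most $2Ah^{-2\delta}$. Since $CR\le h^{-\delta}$ for large $L$, this proves (ii).
\end{proof}

\subsection{Assembling the proofs}

\begin{proof}[Proof of Theorem~\ref{thm:contraction}]
We use the notation of Lemma~\ref{lem:coercive}. Take $\gamma=cL^{-2}$ with $c$ small enough in Lemma~\ref{lem:repr}. Then
\[
\inner{\cG(z)}e=\rho^2+\gamma\inner{\cB(z)}e\ge\tfrac12\rho^2+cL^{-2}a^2 .
\]
The other two estimates of Lemma~\ref{lem:coercive} give
\[
\norm e^2\le CL^4\inner{\cG(z)}e,\qquad\norm{\cG(z)}^2\le C(\rho^2+\gamma^2a^2)\le C\inner{\cG(z)}e .
\]
For a sufficiently small constant $\tau>0$, it follows that
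\[
\norm{e-\tau\cG(z)}^2\le\norm e^2-\tau\inner{\cG(z)}e\le(1-c_0L^{-4})\norm e^2 .
\]
Set $\vartheta^*=-\tau\vartheta$ with $\vartheta$ from Lemma~\ref{lem:repr}, where $\tau$ is also small enough that $|\vartheta^*|_\infty\le1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Consider step $t$, and let $e^k=\tilde z^k-z^*$ for $0\le k\le K$. Then $d_k=d_k[e]$, and $\norm{e^k}\le CR$ by \eqref{eq:lip}. Since $\norm{z^*}\le R$, the normalization does not increase the distance to $z^*$. Theorem~\ref{thm:contraction} thus gives
\[
\norm{e^k-\Phi(z^{k-1})(\theta^{t-1}_k-\vartheta^*)}^2=\norm{z^{k-1}+\Phi(z^{k-1})\vartheta^*-z^*}^2\le(1-\mu)\norm{e^{k-1}}^2 .
\]
By Lemma~\ref{lem:step},
\begin{equation}\label{eq:onestep}
-2\inner{d_k}{\theta^{t-1}_k-\vartheta^*}+\eta|d_k|^2\le(1-\mu)\norm{e^{k-1}}^2-\norm{e^k}^2+\frac\mu8S_k[e].
\end{equation}
Clipping does not increase the distance to $\vartheta^*$. The left side of \eqref{eq:onestep} is therefore at least $\eta^{-1}(|\theta_k^t-\vartheta^*|^2-|\theta_k^{t-1}-\vartheta^*|^2)$.

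Let $E_k$ be the average of $\norm{e^k}^2$ over the $T$ steps, and let $\bar E_k=\max_{j\ge k}E_j$. Averaging \eqref{eq:onestep} and using $|\theta_k^0-\vartheta^*|^2\le4P$, we obtain
\[
E_k\le(1-\mu)E_{k-1}+\frac\mu4\bar E_k+A,\qquad A=\frac{4P}{\eta T}.
\]
Taking the maximum over all indices at least $k$ gives $(1-\mu/4)\bar E_k\le(1-\mu)\bar E_{k-1}+A$. Hence $\bar E_k\le(1-\mu/2)\bar E_{k-1}+2A$. Since $\bar E_0\le CR^2$,
\begin{equation}\label{eq:final}
E_K\le CR^2e^{-\mu K/2}+\frac{4A}\mu\le C\Big(L^2e^{-\mu K/2}+\frac{L^{11}}T\Big).
\end{equation}

This holds for every sequence of inputs. The input of step $t$ is independent of $\theta^{t-1}$, so $\EE E_K$ equals the expected value of $\norm{e^K}^2$ for $\hat\theta$ and a new input. We have $\cF_K\le\norm{e^K}^2$, and Lemma~\ref{lem:split}(i) gives $\norm{\nabla(u_\theta-v)}^2\le C\norm{e^K}^2$. This proves (i).

For (ii), take expectations over the input in \eqref{eq:onestep} at the stationary point. The left side then is nonnegative. So $E_k=\EE_\xi\norm{e^k}^2$ satisfies the same recursion with $A=0$.
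\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Inequality \eqref{eq:program} holds for $k=0$. If it holds for $k-1$, then $\vartheta^*$ is feasible for $k$ by Theorem~\ref{thm:contraction}. Each feasible set is closed and convex, so $\theta_k$ exists and is unique.

We use the leave-one-out argument of \citet{CC}. Run the procedure on $N+1$ independent inputs. For each $k$, the $N+1$ constraint sets and the open ball $\{|\vartheta|<|\theta_k|\}$ have empty intersection. By Helly's theorem, at most $P+1$ of these sets have empty intersection. The ball is among them, since the constraints are feasible. Thus at most $P$ inputs already determine $\theta_k$, given the earlier layers.

Mark these inputs for each $k$, so that at most $KP$ inputs are marked. By induction on $k$, deleting an unmarked input changes no weight. The deleted input then still satisfies \eqref{eq:program} for $k=K$. By exchangeability, a new input violates that inequality with probability at most $KP/(N+1)$. If it satisfies it, Lemma~\ref{lem:split}(i) gives $\norm{\nabla(u_\theta-v)}\le CRe^{-\mu K/2}$. This is at most $\veps$ for a suitable $K=O(L^4\log(L/\veps))$.
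\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:plateau}]
We work on the event of Lemma~\ref{lem:flat} and use its notation.

(i) By Lemma~\ref{lem:flat}(i),
\[
\norm{y^k-\nabla v}^2-\norm{\nabla v}^2\ge\norm{y^k}^2-Ch^{1/2-\delta}\norm{y^k}-Ch\ge-Ch^{1-2\delta}\ge-h^{9/10}.
\]

(ii) Write $\cF=\sum_k\omega_k\cF_k$ and $Y^2=\sum_k\omega_k\norm{y^k}^2$. At $\theta^0$, all $y^k$ vanish. If $\theta\in B'$ and $\cF(\theta)\le\cF(\theta^0)$, then
\[
Y^2\le2\sum_k\omega_k(y^k,\nabla v)\le Ch^{1/2-\delta}Y+Ch,
\]
so $Y\le Ch^{1/2-\delta}$. Lemma~\ref{lem:flat}(ii) gives
\[
|\nabla\cF(\theta)|\le\sqrt K\,(h^{-3\delta}Y+\zeta)\le h^{1/2-5\delta}.
\]
Steps with $\sum_t\eta_t\le h^{-2/5}$ that start in $B'$ thus have total length at most $h^{1/10-5\delta}<h^{2\delta}/2$. By induction, the iterates stay in $B'$.

(iii) Let $T\le h^{-1/5}$, and assume inductively that $\theta^0,\dots,\theta^{T-1}\in B'$. Regard $y^k$ as an element of $Z$ whose other components vanish, and put $y^0=0$. By Lemma~\ref{lem:flat}(ii) and $\beta\le1/2$, the update direction in each of the $T$ steps is
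\[
d_k=d_k[y]+d_k',\qquad|d'_k|\le2\zeta .
\]
Let $\vartheta_k^t$ be obtained from $\theta^t_k$ by setting to zero all kernels that do not write into $g_L$. Then $\vartheta_k^0=0$, and hence $|\vartheta^{t-1}_k|\le1$ for $t\le T$. As the normalization is inactive, $\Phi(z^{k-1})\vartheta_k^{t-1}=y^k-y^{k-1}$ in step $t$. Clipping acts on each weight separately, so Lemma~\ref{lem:step} yields
\begin{align*}
\eta^{-1}\big(|\vartheta_k^t|^2-|\vartheta_k^{t-1}|^2\big)&\le-2\inner{d_k}{\vartheta_k^{t-1}}+\eta|d_k|^2\\
&\le\norm{y^{k-1}}^2-\norm{y^k}^2+\frac\mu8S_k[y]+12\zeta .
\end{align*}
Let $E_k$ now be the average of $\norm{y^k}^2$ over the $T$ steps, with $E_k=0$ for $k>K$. The left side has a nonnegative sum over $t$, so
\[
E_0=0,\qquad E_k\le E_{k-1}+\frac\mu8\sum_{j\ge0}2^{-j}E_{k+j}+12\zeta .
\]
Put $\Gamma=\max_k(1+\mu)^{-k}E_k$. Since $\mu\le1/4$, we have $\sum_{j\ge0}((1+\mu)/2)^j\le8/3$. The recursion gives
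\[
\Gamma\le\frac\Gamma{1+\mu}+\frac\mu3\Gamma+12\zeta,
\]
and hence $\Gamma\le36\zeta/\mu$. From $K\le L^{9/2}$ we get $(1+\mu)^K\le e^{\sqrt L}$. For large $L$, it follows that $E_k\le h^{1/2-5\delta}$ for all $k$.

Lemma~\ref{lem:step} also gives $\eta^2|d_k|^2\le S_k[y]+8\zeta^2$. By the Cauchy--Schwarz inequality,
\[
|\theta^T-\theta^0|^2\le T^2K\big(2h^{1/2-5\delta}+8\zeta^2\big)\le Ch^{1/10-6\delta}<\tfrac14h^{4\delta}.
\]
Thus $\theta^T\in B'$, which completes the induction.
\end{proof}

\end{document}
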